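\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathsf{KL}}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Pout}{\widetilde{P}}
\newcommand{\defined}{\triangleq}

\begin{document}
\title{Soft Best-of-$n$ with Duels: The Sample Complexity of Alignment under Bounded Temporal Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inference-time alignment aims to sample from an exponentially tilted version of a language model. If the tilted model lies at KL-divergence $D$ from the reference, Soft Best-of-$n$ and all other rules that select among complete responses need $\Omega(e^D)$ of them. Selecting one symbol at a time is cheap, but it targets the wrong distribution when symbols are dependent.

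We consider models with memory and rewards that accrue step by step, assuming that the soft values-to-go of equally long prefixes agree within a known constant factor. We introduce Soft Best-of-$n$ with duels. When the next-symbol likelihood ratio is bounded, its KL error is $O(D/n)$, whatever the response length $m$. When step rewards are bounded and a known $D$ bounds the divergence after every prefix, a variant is exact at the expected cost of $O(1+D)$ responses. For bounded step rewards we then determine the minimax number of queries up to constant factors. It is $m(1+dL^*)$, where $d\le1$ bounds the KL spent per symbol and $L^*$ is an explicit block length set by the accuracy and by how fast the model forgets. This holds for every decay profile and every accuracy, including zero error.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A language model defines a distribution $P$ over responses $x^m=(x_1,\dots,x_m)$. Alignment seeks the distribution that has the largest expected reward $R$ within a given KL-divergence of $P$. For a suitable temperature $\lambda>0$, this is the tilted distribution \cite{csiszar}
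\begin{equation}
\label{eq:target}
P^*(x^m)=\frac{P(x^m)e^{R(x^m)/\lambda}}{Z},\qquad Z\defined\E_P\big[e^{R(X^m)/\lambda}\big].
\end{equation}
We write $D\defined\KL(P^*\|P)$ for the KL budget that it spends. An inference-time method has to produce a sample of $P^*$ from draws of $P$ and evaluations of the reward.

Mayrink Verdun, Oesterling, Lakkaraju and Calmon \cite{sbon} proposed Soft Best-of-$n$ sampling for this task. It generates $n$ responses and picks one with probability proportional to $e^{R/\lambda}$. They bound its KL error by $\log(1+\chi^2(P^*\|P)/n)$, where $\chi^2(P^*\|P)\geq e^D-1$. No selection rule avoids the exponential: the law $\Pout$ of one response chosen among $n$ satisfies $\Pout\le nP$, so
\begin{equation}
\label{eq:selection}
\KL(P^*\|\Pout)\geq D-\log n .
\end{equation}
They also show that the exponential cost disappears for independent symbols with additive rewards, because each symbol can then be selected separately. They leave temporal dependencies, and strategies between these two extremes, as open directions.

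With dependence, a symbol also affects later rewards, and selecting on its own reward is biased. Particle filtering and backtracking remove this bias, but their known guarantees cost about $m$ responses or more even when $D$ is small. This paper shows that the cost is governed by $D$ and by the memory of the model. Throughout, the reward is a sum of observable step rewards, and the \emph{future} rewards of two equally long prefixes have soft values within a known factor $\kappa$ (Definition~\ref{def:cond}). No value function is given to the sampler. Our contributions are:
\begin{itemize}
\item We introduce \emph{Soft Best-of-$n$ with duels}. If the next-symbol probabilities of $P^*$ are at most $\rho$ times those of $P$, its KL error is at most $20\kappa^5\rho D/n$ (Theorem~\ref{thm:one}). Thus $D$ takes the place of $\chi^2$, and $m$ does not appear.
\item For bounded step rewards, we sample $P^*$ \emph{exactly} at the expected cost of $\kappa^{O(1)}(1+\bar D)$ responses, where $\bar D$ is a known bound on the KL still to be spent after any prefix (Theorem~\ref{thm:exact}).
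\item For bounded step rewards, we characterize the optimal number of queries for every length, KL rate, memory profile and accuracy, up to factors depending only on $\kappa$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The converse covers all adaptive samplers. In particular, the linear dependence on $D$ above is necessary.
\end{itemize}

\noindent\textbf{Prior Results.} ExpBoN \cite{expbon} improves the convergence of Soft Best-of-$n$ to a geometric rate, but it remains subject to \eqref{eq:selection}. Our assumptions are closest to those of Rohatgi et al.\ \cite{vgb}, who guide a backtracking walk with a process reward model that is accurate within a constant factor. Particle filters with imperfect guidance are analyzed in \cite{golowich,zhulu}, and classical results call for a number of particles linear in $m$ \cite{delmoral,alv}. Lee, Doucet and {\L}atuszy\'nski \cite{ldl} turn particle filters into exact samplers at a cost quadratic in $m$. When the guidance is off by a constant factor, these guarantees need at least order $m^2$ draws, although some hold under average-case conditions weaker than ours. Theorem~\ref{thm:one} needs order $m(1+D)$ draws, and $D\le m\log\rho$ always. We are not aware of an earlier bound of this form, or of matching bounds in terms of memory. Appendix~\ref{app:related} credits the techniques that we build on.

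\section{Preliminaries}
\label{sec:prelim}

Logarithms are natural, and the alphabet $\calX$ is finite but arbitrarily large. An \emph{instance} consists of conditionals $P(\cdot|x^t)$ and step rewards $r(x^t)\in[-\infty,\infty)$, both of which may depend on the whole prefix. We set $R(x^m)=\sum_{t=1}^m r(x^t)$ and $r_\lambda=r/\lambda$, and assume $Z>0$. A \emph{query} names any prefix and returns either its step reward or a fresh draw of the next symbol. A prefix is \emph{live} if it has positive probability and its rewards so far are finite. All conditions on prefixes refer to live ones.

For $t\le u\le m$, define the soft value-to-go
\begin{equation}
V^u(x^t)\defined\E_P\Big[e^{\sum_{s=t+1}^u r_\lambda(X^s)}\,\Big|\,x^t\Big],\qquad V\defined V^m .
\end{equation}
The target has conditionals
\begin{equation}
\label{eq:cond}
P^*(x|x^t)=P(x|x^t)\,\frac{e^{r_\lambda(x^tx)}V(x^tx)}{V(x^t)} .
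\end{equation}
We write $D(x^t)$ for the KL-divergence of $P^*$ from $P$ on the entire continuation of $x^t$, so that $D(\emptyset)=D$.

\begin{defn}
\label{def:cond}
Let $\kappa\geq e$. An instance has \emph{bounded value ratios} if, for all prefixes of equal length,
\begin{equation}
V(x^t)\le\kappa V(\tilde x^t). \tag{V}\label{V}
\end{equation}
It has \emph{bounded step rewards} if, for all $x^t$ of positive probability,
\begin{equation}
0\le r_\lambda(x^t)\le\log\kappa. \tag{B}\label{B}
\end{equation}
\end{defn}

In the additive model of \cite{sbon}, $V(x^t)$ depends only on $t$, so \eqref{V} holds. The condition also covers imperfect process reward models. Suppose $\widehat V(x^t)$ is within a factor $\sqrt\kappa$ of $\E_P[e^{R/\lambda}|x^t]$ and is exact at $t=m$. Then the step rewards $r_\lambda(x^t)=\log(\widehat V(x^t)/\widehat V(x^{t-1}))$ give the same target and satisfy \eqref{V}. Some condition of this kind is needed. If large rewards are paid only after a hidden $k$-bit password, then $D\le k\log 2$ for uniform bits, yet finding the password takes order $2^k$ queries.

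Our sampler grows $n$ responses together. Whenever two of their weights drift far apart, it applies Soft Best-of-$2$ to that pair.

\begin{defn}
\label{def:duel}
For $n\geq1$ and a bonus $\eta\in[0,1/2]$, a \emph{run of Soft Best-of-$n$ with duels} consists of:
\begin{enumerate}
\item Create $n$ particles, each with an empty prefix, weight $w_i=1/n$ and counter $K_i=0$.
\item For $t=1,\dots,m$:
\begin{enumerate}
\item \emph{Extension.} Extend each prefix by an independent draw from $P$, and multiply its weight by $e^{r_\lambda}$ of the new prefix.
\item \emph{Duels.} While $\max_iw_i>16\kappa^2\min_iw_i$, take a heaviest particle $i$ and a lightest particle $j$, breaking ties by index. Choose one as the winner with probability proportional to its weight. Give both particles the winner's prefix, the winner's counter plus one, and the weight $(1+\eta)(w_i+w_j)/2$.
\end{enumerate}
\item Let $W=\sum_iw_i$. Select particle $i$ with probability $w_i/W$, and return its response $Y$, its counter $K$, and $W$.
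\end{enumerate}
If $W=0$, the response is arbitrary. For $\eta=0$, the law of $Y$ is denoted by $\Pout_n$.
\end{defn}

A run makes $nm$ draws, as many as Soft Best-of-$n$, and $nm$ reward evaluations. Duels make no queries. Without step 2b, the procedure is exactly blockwise Soft Best-of-$n$.

\section{Guarantees for Soft Best-of-$n$ with Duels}
\label{sec:guarantees}

We first describe the output law. For a response $y$, the \emph{run planted at $y$} marks a uniformly chosen particle. The marked particle is extended along $y$ and wins every duel that it enters. After each such duel, the mark passes to one of the two copies at random. At the end, $K$ is the counter of the marked particle. We write $\E_y$ for expectations over this run, which a sampler can simulate. The next identity extends \cite[Lemma~1]{sbon}.

\begin{lem}
\label{lem:planted}
If $P^*(y)>0$, then for every function $f$,
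\begin{multline}
\label{eq:planted}
\E\big[\mathbf 1\{Y=y,\,W>0\}f(W,K)\big]\\
=ZP^*(y)\,\E_y\Big[\frac{(1+\eta)^K}{W}f(W,K)\Big].
\end{multline}
\end{lem}

\begin{thm}
\label{thm:one}
Assume \eqref{V}, and that $P^*(x|x^t)\le\rho P(x|x^t)$ for all prefixes and symbols. Then for every $m$ and $n$,
\begin{equation}
\KL(P^*\|\Pout_n)\le 20\kappa^5\rho\,\frac{\KL(P^*\|P)}{n}.
\end{equation}
\end{thm}

\begin{proof}[Proof sketch of Theorem~\ref{thm:one}]
Give each particle the mass $\pi_i=w_iV/Z$, which the sampler cannot observe. By Lemma~\ref{lem:planted}, the error is controlled by the fluctuations of the total mass $M$. We track the imbalance $H=\sum_i\pi_i\log(n\pi_i/M)$. In expectation, all extensions together add at most $D$ to $H$. The threshold $16\kappa^2$ is too large to be explained by the unobserved factor $V$, so each duel removes imbalance in proportion to the mass at stake. The expected total mass at stake is therefore $O(D)$, and each unit of it contributes $O(1/n)$ to the error.
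\end{proof}

Theorem~\ref{thm:one} allows hard constraints ($r=-\infty$), and the sampler needs to know neither $D$ nor $\rho$.

We next remove the error. By Lemma~\ref{lem:planted}, the factor by which $y$ is undersampled is an expectation that can be simulated, so we can try to divide it out by rejection. The difficulty is that a rare response may win far more than $n$ duels and then be severely undersampled. The bonus compensates for this. With $\eta$ of order $1/\bar D$, it protects every response while inflating the total weight by only a constant factor.

\begin{lem}
\label{lem:moments}
Assume \eqref{V} and \eqref{B}, and put $\Gamma=16\kappa^4$. Let $\bar D\geq\log\Gamma$ satisfy $D(x^t)\le\bar D$ for all prefixes. For $n=\lceil\Gamma^6\bar D\rceil$ and $\eta=1/(72\bar D)$,
\begin{equation*}
\E[W]\le2Z,\quad \E\Big[\frac1W\Big]\le\frac2Z,\quad \E_y\Big[\frac{W}{(1+\eta)^K}\Big]\le4Z,
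\end{equation*}
the last for every $y$ with $P^*(y)>0$.
\end{lem}

\begin{defn}
\label{def:exact}
With $n$ and $\eta$ as in Lemma~\ref{lem:moments}, the \emph{exact sampler} consists of:
\begin{enumerate}
\item Perform one run and fix $a=W$. For later runs, put $T=a(1+\eta)^K/W$, and define
\begin{equation*}
p(y)=\E_y\Big[\frac{T}{1+T}\Big],\qquad q=\E\Big[\frac{a}{a+W}\Big].
\end{equation*}
\item Perform a fresh run. With probability $T/(1+T)$, discard it and repeat this step.
\item Return its response $Y$ with probability $q/(36p(Y))$. Otherwise go back to step 2.
\end{enumerate}
\end{defn}

The numbers $p(y)$ and $q$ are never computed. Each is the bias of a coin that costs one run, and step 3 is carried out exactly by flipping these coins.

\begin{thm}
\label{thm:exact}
Assume \eqref{V} and \eqref{B}, and that a known $\bar D$ satisfies $D(x^t)\le\bar D$ for all prefixes. Then the exact sampler, with $\bar D$ raised to $\log\Gamma$ if necessary, returns a response with law $P^*$. Its expected number of runs is at most an absolute constant, and its expected number of queries is at most $\kappa^{O(1)}(1+\bar D)m$.
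\end{thm}

\begin{proof}[Proof sketch of Theorem~\ref{thm:exact}]
A run survives step 2 with response $y$ with probability $(Z/a)P^*(y)p(y)$, and step 3 cancels $p(y)$. Lemma~\ref{lem:moments} gives $q\le9p(y)$ for every $y$ and every $a$. A poor estimate $a$ of $Z$ therefore affects only the running time.
\end{proof}

\section{The Fading Memory Model}
\label{sec:memory}

Theorem~\ref{thm:exact} lets the first symbol influence rewards until the end of the response. If this influence fades, a sampler can commit to early symbols and work on shorter blocks. We now determine how much this saves.

\noindent\textbf{A. KL Rate and Memory Profile.} We describe an instance by how quickly it spends KL and by how much is lost when distant rewards are ignored.

\begin{defn}
\label{def:class}
Let $0<d\le1$, and let $\varphi:\{1,\dots,m\}\to[0,\log\kappa]$ be nonincreasing. The class $\calC(\kappa,d,\varphi)$ contains the instances of length $m$ that satisfy \eqref{V}, \eqref{B} and, whenever $L\geq1$ and $t+L\le m$:
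\begin{enumerate}
\item after any prefix $x^t$, the KL-divergence of $P^*$ from $P$ on the next $L$ symbols is at most $1+dL$;
\item as $x^t$ varies, $\log\big(V(x^t)/V^{t+L}(x^t)\big)$ stays in an interval of length $\varphi(L)$.
\end{enumerate}
\end{defn}

The additive model has $\varphi\equiv0$. At the other extreme, $\varphi\equiv\log\kappa$ adds nothing to \eqref{V}, since $V/V^{t+L}$ is an average of values at time $t+L$. Rates $d>1$ would change only constants, because \eqref{V} and \eqref{B} limit the KL per symbol to $2\log\kappa$.

We measure the error of an output law $\Pout$ by $\KL(\Pout\|P^*)$. Multiplied by $\lambda$, this is its loss in the objective $\E[R]-\lambda\KL(\cdot\|P)$. For $\epsilon\geq0$, define the block length
\begin{equation}
\label{eq:Lstar}
L^*\defined\min\Big\{L\geq1:\ L=m\ \text{ or }\ \frac mL\,\varphi(L)^2\le\epsilon\Big\}.
\end{equation}

\noindent\textbf{B. Sampling with Overlapping Blocks.} Fix $1\le L\le m$. From the current prefix, use Theorem~\ref{thm:exact} to sample the next $2L$ symbols, tilted by their own rewards only. Keep the first $L$ of them and repeat. Both lengths are truncated at the end of the response.

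\begin{thm}
\label{thm:upper}
On every instance in $\calC(\kappa,d,\varphi)$, overlapping blocks with $L=L^*$ satisfy $\KL(\Pout\|P^*)\le\epsilon$ and $\KL(P^*\|\Pout)\le\epsilon$. The expected number of queries is at most $\kappa^{O(1)}m(1+dL^*)$.
\end{thm}

\noindent\textbf{C. A Converse for All Samplers.} No use of dynamic block lengths, backtracking or learning improves on this by more than a constant factor in the worst case.

\begin{thm}
\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Suppose a sampler makes at most $N$ queries in expectation and satisfies $\KL(\Pout\|P^*)\le\epsilon$ on every binary instance in $\calC(\kappa,d,\varphi)$. Then
\begin{equation}
\label{eq:lower}
N\geq\frac{c}{\log^2\kappa}\,m(1+dL^*).
\end{equation}
For $\epsilon\le c$, the guarantee may be weakened to $\TV(\Pout,P^*)\le\sqrt\epsilon$, which also follows from $\KL(P^*\|\Pout)\le\epsilon$. If the cost and error bounds hold over all finite alphabets, then \eqref{eq:lower} holds even when a query may return the whole vector $P(\cdot|x^t)$.
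\end{thm}

\begin{proof}[Proof sketch of Theorem~\ref{thm:lower}]
Start from the binary additive model with a tilt of order $\sqrt d$ per symbol. Let the first bit of each block shift the mean of the next $\ell$ bits by $\pm\theta$. The target then biases that first bit by an extra $g\asymp\ell\theta\sqrt d$. Reproducing this bias takes order $g^2$ nats of evidence about the sign, while a query supplies order $\theta^2$. Each block thus needs order $d\ell^2$ queries. When $\ell$ is a small multiple of $L^*$, ignoring the biases exceeds the error budget.
\end{proof}

Solving \eqref{eq:Lstar} for particular profiles gives the following rates.

\begin{cor}
\label{cor:rates}
Up to factors depending only on $\kappa$, the minimax expected number of queries per output symbol over $\calC(\kappa,d,\varphi)$, subject to $\KL(\Pout\|P^*)\le\epsilon$, is $1+dL^*$. In particular, it is $1+d\min\{m,\Lambda\}$ in the following cases:
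\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Memory & $\varphi(L)$ & $\Lambda$\\
\hline
finite, $\epsilon=0$ & $\mathbf 1\{L<\tau\}$ & $\tau$\\
exponential & $e^{-L/\tau}$ & $\tau\log\big(1+\frac{m}{\tau\epsilon}\big)$\\
power law & $L^{-\alpha}$ & $(m/\epsilon)^{1/(1+2\alpha)}$\\
no decay & $1$ & $m/\epsilon$\\
\hline
\end{tabular}
\end{center}
Here $\tau,\alpha>0$, and $m/0=\infty$.
\end{cor}

For fixed $d$, $\tau$ and $\epsilon>0$, exponential forgetting costs $\Theta(m\log m)$ queries, and power laws give every exponent between one and two. Exact sampling behaves differently. If $\epsilon=0$ and $\varphi$ is positive everywhere, then $L^*=m$, however fast $\varphi$ decays. The linear cost of exact symbolwise sampling is thus fragile: allowing arbitrarily faint long-range dependence raises it to $\Theta(m+dm^2)$.

\section{Future Work}

Our constants are large powers of $\kappa$ that we have not optimized, and we report no experiments. Definition~\ref{def:duel} is easy to implement, and its threshold could be tuned on real models. On the theoretical side, it would be useful to replace \eqref{V} with an average-case condition. Theorem~\ref{thm:one} depends only on the average budget $D$, whereas Theorems~\ref{thm:exact} and~\ref{thm:upper} use KL bounds that hold after every prefix. We do not know whether exact sampling is possible with $O(m(1+D))$ queries.

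\onecolumn
\appendix

\paragraph{Roadmap}
Section~\ref{app:related} describes the origin of our tools. Section~\ref{app:planted} proves Lemma~\ref{lem:planted}, and Section~\ref{app:steps} gives the estimates for a single extension or duel. These yield Theorem~\ref{thm:one} in Section~\ref{app:one} and Lemma~\ref{lem:moments} in Section~\ref{app:moments}. Sections~\ref{app:exact}, \ref{app:upper} and~\ref{app:lower} prove Theorems~\ref{thm:exact}, \ref{thm:upper} and~\ref{thm:lower}.

\subsection{Additional related work}
\label{app:related}

\textbf{Particle methods.} Definition~\ref{def:duel} is a particle filter with adaptive resampling. Particle filters were applied to process rewards in \cite{puri}. Splitting heavy particles and merging light ones goes back at least to the weighted ensemble method \cite{we}, and chopthin resampling \cite{chopthin} also caps the ratio of weights. Resampling under weak per-step weights is studied in \cite{weak}. The planted run is a form of conditional sequential Monte Carlo \cite{pmcmc}, which Huggins and Roy \cite{huggins} use to bound the divergence of a filter's output. What we add is the charging of resampling noise to $\KL(P^*\|P)$, and the bonus that makes the planted bound uniform in $y$.

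\textbf{Exact sampling.} Combining conditional runs with a Bernoulli factory is due to \cite{ldl}, and our constant $a$ plays a role similar to their artificial atom. The division of coins in Section~\ref{app:exact} is taken from \cite{pln}, together with the observation that its cost cancels against the probability of invoking it. It rests on the linear factories of \cite{np,huber}.

\textbf{Blocks and converses.} Lookahead \cite{lookahead} and blockwise decoding \cite{mudgal} are established ideas. Our converse applies Assouad's method with the change of measure for adaptive sampling \cite{kcg}.

\subsection{Proof of Lemma~\ref{lem:planted}}
\label{app:planted}

We first check that runs terminate. A duel replaces two weights by a value in $[w_{\max}/2,w_{\max}]$, so it never raises the largest weight or lowers the smallest. It either removes a zero weight or multiplies the product of all weights by at least $4\kappa^2$. Each loop of duels therefore ends. A given instance has finitely many possible histories, so all martingale arguments below involve a bounded number of steps.

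Fix a history, meaning all draws and all winners, and a final particle $i$ that carries $y$. Tracing copies backwards gives $i$ a unique line of ancestors. For each of the $K_i$ duels on this line, let $w$ be the weight of the winner and $w'$ that of the loser. Then
\begin{equation*}
w_i=\frac1n\,e^{R(y)/\lambda}\prod\frac{(1+\eta)(w+w')}{2w}.
\end{equation*}
Compare the probability of this history in an ordinary run with the probability that the planted run produces it with the mark following this line. The planted run omits the factor $P(y)$ and the factors $w/(w+w')$. It adds a factor $1/n$ for the initial mark and a factor $1/2$ for each of these duels. The planted probability is thus the ordinary one multiplied by
\begin{equation*}
\frac{1}{nP(y)}\prod\frac{w+w'}{2w}=\frac{w_i(1+\eta)^{-K_i}}{ZP^*(y)}.
\end{equation*}
Multiply by $ZP^*(y)(1+\eta)^{K_i}f(W,K_i)/W$ and sum over histories and over $i$. Since the ordinary run selects $i$ with probability $w_i/W$, this gives \eqref{eq:planted}.\hfill$\square$

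\subsection{One-step estimates}
\label{app:steps}

Write $z_i$ for the prefix of particle $i$, and define its mass $\pi_i=w_iV(z_i)/Z$. Particles of weight zero have mass zero and contribute nothing to the sums below. Let $k(z)=\KL(P^*(\cdot|z)\|P(\cdot|z))$ be the divergence on the next symbol. For a set of $\nu$ particles, put
\begin{equation*}
M=\sum_i\pi_i,\qquad S=\sum_i\pi_ik(z_i),\qquad H=\sum_i\pi_i\log(\nu\pi_i)-M\log M .
\end{equation*}
By convexity $H\geq0$, with equality when the masses are equal. Primes denote values after a step, and expectations in the next lemma are conditional on the past.

\begin{lem}
\label{lem:step}
Under the assumptions of Theorem~\ref{thm:one}, the following hold for any set of unmarked particles and any function $h$ of a prefix.
\begin{enumerate}
\item[(a)] In an extension,
\begin{equation*}
\E\sum_i\pi_i'h(z_i')=\sum_i\pi_i\,\E_{X\sim P^*(\cdot|z_i)}h(z_iX),\qquad \Var(M')\le2\rho S\max_i\pi_i,\qquad \E H'\le H+S.
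\end{equation*}
\item[(b)] In a duel within the set with $\eta=0$, where the particle of larger weight has mass $\pi$,
\begin{equation*}
\E\sum_i\pi_i'h(z_i')=\sum_i\pi_ih(z_i),\qquad \Var(M')\le\pi^2/16,\qquad \E H'\le H-\pi/3.
\end{equation*}
\end{enumerate}
\end{lem}

\begin{proof}
(a) By \eqref{eq:cond}, $\pi_i'=\pi_i\xi_i$, where $\xi_i=P^*(X|z_i)/P(X|z_i)$ for the symbol $X$ drawn. This gives the first identity. The $\xi_i$ are independent, lie in $[0,\rho]$, and satisfy $\E\xi_i=1$ and $\E[\xi_i\log\xi_i]=k(z_i)$. On $[0,\rho]$ we have $\xi\log\xi-\xi+1\geq(\xi-1)^2/(2\rho)$. Hence $\Var(\xi_i)\le2\rho k(z_i)$, which gives the variance bound. Finally, $\sum_i\pi_i\log(\nu\pi_i)$ grows by $S$ in expectation, and $\E[M'\log M']\geq M\log M$ by Jensen's inequality.

(b) Let the two weights be $w$ and $\gamma w$, where $\gamma<1/(16\kappa^2)$. Let $\tilde\pi$ be the mass of the lighter particle, so that $\tilde\pi\le\kappa\gamma\pi$ by \eqref{V}. With probability $1/(1+\gamma)$, the duel leaves two copies of the heavier prefix, each of mass $\pi(1+\gamma)/2$. Otherwise it leaves two copies of the lighter prefix, each of mass $\tilde\pi(1+\gamma)/(2\gamma)$. This gives the first identity. The two values of $M'$ differ by at most $(1+\gamma)\kappa\pi$, so $\Var(M')\le\gamma\kappa^2\pi^2\le\pi^2/16$. Using $\gamma\log(1/\gamma)\le\sqrt\gamma$, the expected change in $\sum_i\pi_i\log(\nu\pi_i)$ is
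\begin{equation*}
\pi\log\frac{1+\gamma}{2}+\tilde\pi\log\frac{1+\gamma}{2\gamma}\le\pi\big(\gamma-\log2+\kappa\sqrt\gamma\big)\le\pi\Big(\frac1{16}-\log2+\frac14\Big)\le-\frac\pi3 .
\end{equation*}
Jensen's inequality handles $M\log M$ as before. If $\gamma=0$, the second outcome is absent and the same bounds hold.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}
\label{app:one}

Take $\eta=0$ and the set of all $n$ particles. Then $M$ is a martingale that starts at $1$ and ends at $M_{\rm end}=W/Z$. Lemma~\ref{lem:planted} gives $\Pout_n(y)\geq P^*(y)\E_y[Z/W]$. By Jensen's inequality, and then Lemma~\ref{lem:planted} with $f=W\log(W/Z)$,
\begin{equation}
\label{eq:MlogM}
\KL(P^*\|\Pout_n)\le\sum_yP^*(y)\,\E_y\log\frac WZ=\E[M_{\rm end}\log M_{\rm end}].
\end{equation}
By Lemma~\ref{lem:step} and induction, $\E\sum_i\pi_ih(z_i)=\E_{P^*}h(X^t)$ after round $t$. The chain rule for KL-divergence gives the first relation below. The second follows because $H$ starts at zero and stays nonnegative:
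\begin{equation}
\label{eq:budget}
\E\sum_{\rm extensions}S=D,\qquad\E\sum_{\rm duels}\pi\le3D .
\end{equation}
Since $\log x\le x-1$, a step from $M>0$ raises $M\log M$ by at most $\Var(M')/M$ in expectation. Once $M=0$, nothing changes. We bound \eqref{eq:MlogM} by three contributions.

\emph{Extensions.} Before an extension the weights are within a factor $16\kappa^2$ of each other, so $\max_i\pi_i\le16\kappa^3M/n$. Therefore
\begin{equation}
\label{eq:extvar}
\Var(M')/M\le32\kappa^3\rho S/n,
\end{equation}
and the extensions contribute at most $32\kappa^3\rho D/n$.

\emph{Duels after an extension with $M'\geq M/2$.} Here $M$ and $M'$ are the totals just before and just after the extension. Duels preserve the total weight, so by \eqref{V} the total mass stays in $[M'/\kappa,\kappa M']$. In particular it stays above $M/(2\kappa)$. Just after the extension, every mass is at most $16\kappa^3\rho M/n$. Duels do not raise the largest weight, so every mass stays below $16\kappa^4\rho M/n$. Each duel thus contributes at most
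\begin{equation*}
\frac{\pi}{16}\cdot\frac{16\kappa^4\rho M/n}{M/(2\kappa)}=\frac{2\kappa^5\rho}{n}\,\pi .
\end{equation*}
By \eqref{eq:budget}, these duels contribute at most $6\kappa^5\rho D/n$.

\emph{Duels after an extension with $M'<M/2$.} The total $M''$ at the end of the loop has conditional mean $M'$ and is at most $\kappa M'$. The whole loop therefore contributes $\E[M''\log(M''/M')]\le(M/2)\log\kappa$. By Chebyshev's inequality, this case has probability at most $4\Var(M')/M^2$. By \eqref{eq:budget} and \eqref{eq:extvar}, these loops contribute at most $64\kappa^3(\log\kappa)\rho D/n$.

For $\kappa\geq e$ we have $32\kappa^3+6\kappa^5+64\kappa^3\log\kappa\le20\kappa^5$, which completes the proof.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:moments}}
\label{app:moments}

By \eqref{eq:cond}, \eqref{V} and \eqref{B}, the ratios $\xi_i$ lie in $[\kappa^{-2},\kappa^2]$, so Lemma~\ref{lem:step} applies with $\rho=\kappa^2$. Just after an extension, the weights lie in an interval whose endpoints have ratio at most $16\kappa^3$, and duels keep them there. All masses that occur between two extensions thus lie in one interval whose endpoints have ratio at most $\Gamma$. This is also true in a planted run.

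We work with the set of unmarked particles, so $\nu=n$ in an ordinary run and $\nu=n-1$ in a planted run. Every point of the interval above lies between $M/(\Gamma\nu)$ and $\Gamma M/\nu$. It follows that $H\le M\log\Gamma$. It also follows that $|\partial H/\partial\pi_i|=|\log(\nu\pi_i/M)|\le\log\Gamma$ as long as the masses stay in the interval. Define
\begin{equation*}
F=\sum_i\pi_i\Big(1+\frac{D(z_i)}{\bar D}\Big)+\frac{H}{2\bar D}.
\end{equation*}
Since $\bar D\geq\log\Gamma$, we have $M\le F\le3M$ and $|\partial F/\partial\pi_i|\le3$. Initially $F\le2$. We examine the three kinds of steps.

\emph{Extension.} The chain rule gives $\E_{X\sim P^*(\cdot|z)}D(zX)=D(z)-k(z)$. By Lemma~\ref{lem:step}(a),
\begin{equation}
\label{eq:Fext}
\E F'-F\le-\frac{S}{\bar D}+\frac{S}{2\bar D}=-\frac{S}{2\bar D}.
\end{equation}

\emph{Duel between unmarked particles.} Regard it as a duel without bonus, followed by multiplying two masses by $1+\eta$. Before this multiplication, the pair has expected mass $\pi+\tilde\pi\le2\pi$. By Lemma~\ref{lem:step}(b),
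\begin{equation}
\label{eq:Fduel}
\E F'-F\le-\frac{\pi}{6\bar D}+6\eta\pi=-\frac{\pi}{12\bar D}.
\end{equation}

\emph{Duel with the marked particle.} One unmarked particle is replaced by a copy of the marked one. The sum in $F$ grows by at most $2\Gamma M/\nu$, and $H/(2\bar D)$ grows by at most $\Gamma M/(2\nu)$. Since $\nu\geq216\Gamma\bar D$, we get $F'\le(1+3\Gamma/\nu)F\le(1+\eta)F$. These are exactly the steps in which the counter of the marked particle increases.

In an ordinary run, $F$ is therefore a supermartingale, and $\E[W/Z]\le\E F_{\rm end}\le2$. In a planted run, $F/(1+\eta)^K$ is a supermartingale. At its end, $W/Z\le(1+\Gamma/\nu)M\le2F$, which proves the third bound of the lemma.

For the second bound, we show that $\sqrt{F/M^3}$ is a supermartingale in an ordinary run. By \eqref{eq:Fext} and \eqref{eq:Fduel}, each step has $\E F'\le(1-\delta)F$, where
\begin{equation*}
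\delta=\frac{S}{6\bar DM}\quad\text{for an extension},\qquad\delta=\frac1{36\Gamma\bar Dn}\quad\text{for a duel}.
\end{equation*}
Let $U=M'/M$. In an extension, $U\geq\kappa^{-2}$ and $\E(U-1)^2\le2\kappa^2\Gamma S/(nM)$. In a duel, $|U-1|\le2\Gamma/n$, so again $U\geq\kappa^{-2}$. In both cases $\E U\geq1$. Taylor's theorem gives $U^{-3}\le1-3(U-1)+6\kappa^{10}(U-1)^2$ for $U\geq\kappa^{-2}$. Hence $\E U^{-3}\le1+\delta$, provided that $n\geq72\kappa^{12}\Gamma\bar D$ and $n\geq864\kappa^{10}\Gamma^3\bar D$. Both conditions hold because $n\geq\Gamma^6\bar D$ and $\Gamma^3=4096\kappa^{12}$. By the Cauchy--Schwarz inequality,
\begin{equation*}
\E\sqrt{F'/M'^3}\le\sqrt{(1-\delta)(1+\delta)}\,\sqrt{F/M^3}\le\sqrt{F/M^3}.
\end{equation*}
This process starts at a value of at most $\sqrt2$ and ends at a value of at least $1/M_{\rm end}=Z/W$. Thus $\E[Z/W]\le\sqrt2\le 2$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:exact}}
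\label{app:exact}

Condition on $a$, which is positive by \eqref{B}. Lemma~\ref{lem:moments} and Jensen's inequality give
\begin{equation*}
p(y)\geq\frac{1}{1+\E_y[1/T]}\geq\frac{a}{a+4Z},\qquad\frac{a}{a+2Z}\le q\le\min\Big\{1,\frac{2a}Z\Big\}.
\end{equation*}
Hence $q/p(y)\le q+4qZ/a\le9$, and $s\defined q/(36p(y))\le1/4$.

\emph{The coin of step 3.} One planted run yields a coin of bias $p(y)$, and one ordinary run yields a coin of bias $q$. Repeatedly flip the first coin with probability $36/37$ and the second otherwise, until a head appears. The head comes from the second coin with probability $v=s/(1+s)\le1/4$. This race takes at most $2/p(y)$ runs in expectation.

We use the following result of Huber \cite{huber}: for known $C>1$ and $\delta\in(0,1)$, a coin of unknown bias $v\le(1-\delta)/C$ can be turned into a coin of bias exactly $Cv$ with at most $9.5C/\delta$ flips in expectation. A coin of bias $2v$ thus costs at most $38$ races. Draw $j\geq1$ with probability $2^{-j}$, flip $j$ such coins, and accept if all show heads. The acceptance probability is $\sum_{j\geq1}v^j=s$. The expected cost is at most $2\cdot38\cdot2/p(y)=152/p(y)$ runs.

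\emph{Output law.} Call one run of step 2, together with step 3 if it is reached, a \emph{trial}. By Lemma~\ref{lem:planted} with $f=1/(1+T)$, a trial reaches step 3 with response $y$ with probability $(Z/a)P^*(y)p(y)$. It therefore returns $y$ with probability $P^*(y)Zq/(36a)$. Trials are i.i.d.\ given $a$, so the output has law $P^*$ for every $a$.

\emph{Cost.} The expected number of runs in a trial is at most
\begin{equation*}
1+\sum_y\frac ZaP^*(y)p(y)\cdot\frac{152}{p(y)}=1+\frac{152Z}{a}.
\end{equation*}
The expected number of trials is $36a/(Zq)\le36(a/Z+2)$. By Wald's identity, and then Lemma~\ref{lem:moments} applied to the run that produced $a$, the expected total number of runs is at most
\begin{equation*}
1+36\,\E\Big[\frac aZ+154+304\frac Za\Big]\le1+36\cdot764 .
\end{equation*}
Each run makes at most $2nm$ queries, and $n\le\kappa^{O(1)}(1+\bar D)$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:upper}}
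\label{app:upper}

We use a consequence of Hoeffding's lemma. If $f=\log(\mu/\mu')$ takes values in an interval of length $b$, then
\begin{equation}
\label{eq:hoeffding}
\KL(\mu\|\mu')=\E_\mu f+\log\E_\mu e^{-f}\le b^2/8 .
\end{equation}

Suppose the sampler has committed to $x^s$, and let $u=\min\{s+2L,m\}$. The symbols in positions $s+1,\dots,u$, with their own rewards, form an instance whose value function is $V^u$. Denote its target by $P^{*u}$. For $s\le t\le u$,
\begin{equation*}
V(x^t)/V^u(x^t)=\E_{P^{*u}}[V(X^u)\,|\,x^t],
\end{equation*}
so this instance satisfies \eqref{V} and \eqref{B} with $\kappa^2$ in place of $\kappa$.

Given $x^t$, the law of the symbols up to time $u$ under $P^*$ is their law under $P^{*u}$ reweighted by $V(x^u)$. Hence $P^{*u}\le\kappa P^*$ for these conditional laws, and
\begin{equation*}
\KL(P^{*u}\|P)\le\log\kappa+\kappa\,\E_{P^*}\Big[\log^+\frac{P^*}{P}\Big]\le\log\kappa+\kappa(2+2dL).
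\end{equation*}
The last step uses the KL rate in Definition~\ref{def:class} and the fact that the negative part of $\log(P^*/P)$ has mean at most $1$ under $P^*$. By Theorem~\ref{thm:exact}, each window costs at most $\kappa^{O(1)}(1+dL)L$ queries in expectation. There are at most $2m/L$ windows, which gives the stated cost.

If $u=m$, the symbols that are kept have the correct conditional law. Otherwise, their law is the correct one reweighted by $V^{s+2L}(x^{s+L})/V(x^{s+L})$. By Definition~\ref{def:class} and \eqref{eq:hoeffding}, the conditional divergence in either direction is then at most $\varphi(L)^2/8$, for every $x^s$. Fewer than $m/L$ windows have $u<m$, and none do if $L=m$. The chain rule and \eqref{eq:Lstar} complete the proof.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Write $B=\log\kappa\geq1$, and let $C_0$ be a large absolute constant.

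\emph{Step 1: $N\geq m/4$.} Take zero rewards and a source that emits a fixed unknown binary string, regardless of the prefix. These instances belong to the class. Under either error guarantee, the sampler outputs the string with probability at least $3/4$. Each query reveals at most one bit, even if it returns $P(\cdot|x^t)$. For a uniformly random string, the probability of being correct after fewer than $m$ queries is thus at most $1/2$. So at least $m$ queries are made with probability at least $1/4$. This proves \eqref{eq:lower} when $dL^*<10C_0B^2$. From now on, assume $dL^*\geq10C_0B^2$.

\emph{Step 2: the hard instances.} Set
\begin{equation*}
b=\Big\lfloor\frac{L^*}{C_0B^2}\Big\rfloor,\qquad\ell=b-1,\qquad J=\Big\lfloor\frac mb\Big\rfloor,\qquad g_0=\frac{\varphi(L^*-1)}{2B},\qquad\beta=\frac{\sqrt d}{2}.
\end{equation*}
Then $d\ell\geq8$, $J\geq m/(2b)$, $J\ell\geq m/4$ and $\ell\geq L^*/(2C_0B^2)$. By the minimality of $L^*$, we have $m\varphi(L^*-1)^2>\epsilon(L^*-1)\geq\epsilon L^*/2$. Therefore
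\begin{equation}
\label{eq:signal}
0<g_0\le1/2,\qquad Jg_0^2\geq C_0\epsilon/16 .
\end{equation}
For a value $g\in(0,g_0]$ to be chosen below, put
\begin{equation*}
\theta=\frac{\tanh(g/\ell)}{\tanh\beta}\le\frac{3g}{\ell\sqrt d}\le\frac12 .
\end{equation*}
It suffices to show that $N$ is at least an absolute constant times $Jg^2/\theta^2$, because
\begin{equation*}
\frac{Jg^2}{\theta^2}\geq\frac{J\ell^2d}{9}\geq\frac{mdL^*}{72C_0B^2}.
\end{equation*}

Let $\calX=\{-1,1\}$ and $r_\lambda(x^t)=\beta(1+x_t)$. For each $\sigma\in\{-1,1\}^J$, the source consists of $J$ independent blocks of length $b$, followed by fair bits. The first symbol of block $j$, called its \emph{key}, is a fair bit. Given that the key equals $x$, the other $\ell$ symbols of the block are i.i.d.\ with mean $\sigma_jx\theta$.

A symbol with mean $\pm\theta$ has $\E e^{\beta X}=(1\pm\theta\tanh\beta)\cosh\beta$, which is proportional to $e^{\pm g/\ell}$. Suppose position $t$ lies in block $j$, whose key is $x$. Then $V^u(x^t)$ is a constant depending on $t$ and $u$, times $e^{\sigma_jxgi/\ell}$, where $i$ counts the positions of block $j$ in $(t,u]$. At all other positions, $V^u(x^t)$ does not depend on the prefix. This has three consequences.
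\begin{itemize}
\item Conditions \eqref{V} and \eqref{B} hold, since $2g\le1$ and $2\beta\le1$.
\item The range of $\log(V/V^{t+L})$ has length zero if $L\geq\ell$. Otherwise its length is at most $2g\le\varphi(L^*-1)\le\varphi(L)$.
\item Under $P^*$, the keys are independent, and key $j$ has mean $\tanh(\beta+\sigma_jg)$. Every other conditional is tilted by $e^{\beta x}$.
\end{itemize}
By \eqref{eq:hoeffding}, the next-symbol divergence is at most $1/2$ at a key and at most $d/8$ elsewhere. Any $L$ consecutive positions contain at most $1+L/b\le1+dL/8$ keys, so the KL rate condition holds as well. All $2^J$ instances belong to $\calC(\kappa,d,\varphi)$.

Let $N_j$ count the draws requested at the non-key positions of block $j$. Changing $\sigma_j$ changes the law of each such draw by a KL-divergence of $\theta\log\frac{1+\theta}{1-\theta}\le3\theta^2$, and it changes no other answer. The chain rule for the transcript and data processing (see \cite{kcg}) give
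\begin{equation}
\label{eq:transcript}
\KL(\Pout_\sigma\|\Pout_{\sigma'})\le3\theta^2\sum_{j:\,\sigma_j\neq\sigma_j'}\E_\sigma N_j .
\end{equation}

\emph{Step 3: the KL guarantee.} Choose $g\in[g_0/2,g_0]$ such that $\theta$ is rational. Let $e_j(\sigma)$ be the mean of key $j$ under $\Pout_\sigma$ minus its mean under the target. Since the keys are independent under the target, $\KL(\Pout_\sigma\|P^*)$ is at least the sum of the divergences of the individual keys. Pinsker's inequality then gives $\sum_je_j(\sigma)^2\le2\epsilon$.

Let $\sigma^j$ be $\sigma$ with coordinate $j$ flipped. The target means of key $j$ under $\sigma$ and $\sigma^j$ differ by $\Delta\geq2g/\cosh^2(1)$, so $\Delta^2\geq2g^2/3$. By \eqref{eq:transcript} and Pinsker's inequality, the squared difference of the output means is at most $6\theta^2\E_\sigma N_j$. Hence
\begin{equation*}
\tfrac23g^2\le3\big(e_j(\sigma)^2+e_j(\sigma^j)^2+6\theta^2\E_\sigma N_j\big).
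\end{equation*}
Summing over $j$ and averaging over $\sigma$,
\begin{equation}
\label{eq:assouad}
\tfrac23Jg^2\le12\epsilon+18\theta^2N .
\end{equation}
For $C_0\geq2304$, \eqref{eq:signal} gives $Jg^2\geq36\epsilon$. We conclude that $N\geq Jg^2/(54\theta^2)$.

\emph{Step 4: the total variation guarantee.} Put $g_1=\min\{g_0,J^{-1/2}\}$, and choose $g\in[g_1/2,g_1]$ such that $\theta$ is rational. Two product measures whose factors are at total variation distances $\delta_j$ are at distance at least an absolute constant times $\min\{1,(\sum_j\delta_j^2)^{1/2}\}$ \cite{kontorovich}. The target laws of the keys for $\sigma=(1,\dots,1)$ and for $-\sigma$ are thus at distance at least $c_0\sqrt J\,g$, for an absolute $c_0>0$. By \eqref{eq:transcript}, Pinsker's inequality and the triangle inequality,
\begin{equation}
\label{eq:twopoint}
c_0\sqrt J\,g\le2\sqrt\epsilon+\sqrt{3\theta^2N/2}.
\end{equation}
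By \eqref{eq:signal}, $\sqrt J\,g\geq\frac12\min\{\sqrt{C_0\epsilon}/4,\,1\}$. This is at least $4\sqrt\epsilon/c_0$ when $C_0$ is large and $\epsilon$ is at most a small absolute constant. Then $N\geq c_0^2Jg^2/(6\theta^2)$.

\emph{Step 5: access to probabilities.} We move the hidden information from the source into the reward. Let $P$ be uniform on an alphabet of even size $A$, where $A(1+\theta)/2$ is an integer. Queries about $P$ are then uninformative. Assign a sign to each nonempty prefix as follows. Among the $A$ children of a prefix, the fraction with sign $+1$ equals the probability that the binary source emits $+1$ after the corresponding sequence of signs. These children are chosen uniformly at random, independently for different parents. Let $r_\lambda$ be $\beta$ times one plus the sign.

For every assignment, the value functions and next-symbol divergences equal those of the binary instance, so the instance is in the class. The signs along a response drawn from its target follow the binary target. By data processing and convexity, the key signs of the sampler's output satisfy the same error guarantee after averaging over assignments.

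Stop the sampler after $\lfloor A^{1/4}\rfloor$ queries. By Markov's inequality, this affects it with probability $o(1)$ as $A\to\infty$. We simulate the stopped sampler with access to the binary source, generating each sign when it is first needed. A sign at a key position, or after the last block, is a fair bit and costs nothing. For any other prefix, we first generate the sign of its ancestor at the key of its block. We then make one draw from the binary source at the same position and with that key. At the end we generate the key signs of the output.

At most $2A^{1/4}+m$ signs are generated. The simulation differs from the random assignment only in sampling siblings with replacement. The two can therefore be coupled to agree except with probability $O((A^{1/4}+m)^2/A)$. So the simulation makes at most $N+o(1)$ draws in expectation, and the law of its keys is within $o(1)$ in total variation of a law that satisfies the guarantee. Steps 3 and 4 used the guarantee only through the means of the keys and the total variation distance of their law. Hence \eqref{eq:assouad} and \eqref{eq:twopoint} hold with an added $o(1)$, and letting $A\to\infty$ completes the proof.\hfill$\square$

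\end{document}
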